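# Optimization as Randomization: Asymptotic Inference for the Two-Way Synthetic Design in Short, Noisy Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

The synthetic design of Doudchenko et al. (2021) selects $K$ of $N$ units for treatment by optimizing the fit of $T$ pre-treatment outcomes. We prove that in short panels the exact solution of their two-way global problem is asymptotically a randomized experiment, with the noise in the outcomes acting as the randomization device. We assume that $K\to\infty$, that $K\le N/2$, and that the noise paths are i.i.d. across units, with a bounded, smooth density and four moments. For fixed $T$, the mean outcomes may be any bounded array, and no factor model or stationarity is needed. The law of the optimal assignment approaches an explicit rerandomization design in total variation. The estimator is asymptotically normal and correctly centered, and a least-squares standard error gives valid confidence intervals without held-out periods. Under uniform versions of the noise conditions, these results extend to $T=o(\sqrt K)$ when the standardized mean paths have bounded dispersion, as they do for i.i.d. units. This rate is sharp. The per-unit design, in contrast, can be inconsistent under the same assumptions.

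## 1 Introduction

Random assignment protects an experiment against whatever the researcher has failed to model. The treated and control groups are comparable in every respect, observed or not, up to an error that can be quantified. Optimized assignments (Bertsimas et al., 2015; Kasy, 2016; Kallus, 2018) balance the observed variables far better, but appear to give up this protection. Banerjee et al. (2020) show that searching exponentially many assignments can destroy worst-case robustness. Johansson et al. (2021) stress that a deterministic optimum leaves no randomization distribution to base inference on, and the same concern motivates recent randomized designs (Cytrynbaum, 2026).

The *synthetic design* of Doudchenko et al. (2021) faces both objections. It chooses the treated units and the synthetic-control weights jointly, by solving a mixed-integer program on pre-treatment outcomes. Its authors leave statistical guarantees for the estimator open. They expect such guarantees to require a factor model or random treatment timing, together with a condition such as a long panel. They also regard permutation inference across units as unavailable, and justify their own test when the time periods are i.i.d.

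We show that their two-way global design needs none of these assumptions when the panel is short and noisy. Exponentially many assignments are almost perfectly balanced, and the winner is decided by extremely fine details of the noise. With a growing number of treated units and smooth noise that is i.i.d. across units, the winner behaves like a draw from a randomized design. The estimator then has a centered normal limit, even if the post-treatment outcomes are nonlinear in the pre-treatment outcomes or unrelated to them. For i.i.d. units this holds when $T=o(\sqrt K)$ and can fail when $T$ is proportional to $\sqrt K$.

To our knowledge, the limit distribution of the estimator under an exactly optimal balancing design has not previously been derived without a correctly specified outcome model. The closest results fall into three groups.

First, Abadie and Zhao (2021) and Lu et al. (2022) analyze synthetic designs under linear factor models, and the former hold out periods for inference. The consistency results of Kallus (2018) need the balanced function class to contain or approximate the regression function.

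Second, the theory of rerandomization (Morgan and Rubin, 2012; Li et al., 2018) needs no outcome model, and Wang and Li (2022, 2025) extend it to increasingly strict balance. Their acceptance probabilities must dominate a normal approximation error, which allows only polynomially many candidate assignments. We treat the best of all $\binom NK$.

Third, our proof adapts the factorial-moment method that Borgs et al. (2001, 2009) developed for random number partitioning. Turner et al. (2020) determine the optimal value in higher dimensions. Those papers study the optimal imbalances and the overlaps of solutions for i.i.d. inputs. We need the law of the optimizer for heterogeneous inputs, jointly with outcomes it never sees, under a data-dependent metric of growing dimension. The idea that noise can replace deliberate randomization appears in a different setting in Eckles et al. (2020). Square-root thresholds on the dimension also arise in Portnoy (1986) and Lei and Ding (2021).

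Section 2 gives the setting. Section 3 describes the law of the design, and Section 4 develops inference. Section 5 shows where the conclusions fail. Section 6 discusses practice and Section 7 concludes. The proofs are in the supplementary materials.

## 2 Setting

For unit $i=1,\dots,N$, let $X_i=(Y_{i1},\dots,Y_{iT})$ be the pre-treatment path. Let $Z_i=Y_{i,T+1}(0)$ be the untreated outcome in the experimental period; it may also be an average over several periods. An assignment is a vector $D\in\{0,1\}^N$ with $K$ ones. The researcher observes $Y_{i,T+1}=Z_i+D_i\tau_i$, where the effects $\tau_i$ are unrestricted.

Write $v$ for the vector of weights, with a minus sign on the controls. For a nonrandom penalty $\lambda>0$, the *two-way global* design minimizes
$$
J(D)=\min_v\ \frac1T\Big|\sum_i v_iX_i\Big|^2+\lambda|v|^2
\quad\text{s.t.}\quad (2D_i-1)v_i\ge0,\quad \sum_{D_i=1}v_i=1,\quad \sum_{D_i=0}v_i=-1 .
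$$
Let $D^{(1)},D^{(2)},\dots$ be the assignments in increasing order of $J$, with weights $v^{(1)},v^{(2)},\dots$. If $K=N/2$, an assignment ties with its complement. We then list the pair once and choose the treated half by a fair coin.

The experiment uses $D^{(1)}$. The estimator and the weighted average effect on the treated are
$$
\hat\tau=\sum_i v_i^{(1)}Y_{i,T+1},\qquad \tau=\sum_{D_i^{(1)}=1}v_i^{(1)}\tau_i .
$$

As in Doudchenko et al. (2021), outcomes are fixed means plus homoscedastic noise:
$$
X_i=\mu_i+\varepsilon_i,\qquad Z_i=\nu_i+\zeta_i .
$$
The pairs $(\varepsilon_i,\zeta_i)$ are i.i.d. with mean zero, and $\Omega=\operatorname{Cov}(\varepsilon_i)$ is nonsingular. Put
$$
\eta_i=\Omega^{-1/2}\varepsilon_i,\qquad p=\frac KN,\qquad n=K(1-p),\qquad
\sigma_*^2=\min_{\alpha,\beta}\frac1N\sum_i\mathbb E(Z_i-\alpha-\beta\cdot X_i)^2 .
$$
All limits are taken as $N\to\infty$. Everything may depend on $N$ except the constant $A\ge1$ below.

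**Assumption 1 (short panel).** $K\to\infty$, $K\le N/2$ and $T^2/K\to0$.

**Assumption 2 (noise).**

1. $\mathbb E\zeta_i^4\le A$, and $\mathbb E(a\cdot\eta_i)^4\le A$ for every unit vector $a$.
2. The pair $(\eta_i,\zeta_i)$ has a density $f$ with $\int|f(y+a,t)-f(y,t)|\,dy\,dt\le A|a|$ for all $a\in\mathbb R^T$.
3. The density of $\eta_i$ is at most $K^{AT}$, and the condition number of $\Omega$ is at most $K^A$.

**Assumption 3 (means).** With bars denoting averages over units,
$$
\frac1N\sum_i|\Omega^{-1/2}(\mu_i-\bar\mu)|^4\le A,\qquad \frac1N\sum_i(\nu_i-\bar\nu)^4\le A,\qquad \sigma_*^2\ge 1/A .
$$

For fixed $T$ and a fixed noise law, Assumptions 2 and 3 hold if the means are bounded, the noise has four moments, $\varepsilon_i$ has a bounded density, and the joint density has an integrable gradient. Nothing links $\nu$ to $\mu$. Common shocks that are independent of the noise can be conditioned on and absorbed into the means.

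When $T$ grows, Assumption 3 is restrictive, because it bounds the dispersion of the whole mean path. Its first two conditions hold automatically for i.i.d. units.

## 3 Design

Let $\Delta(D)$ be the difference between the treated and control averages of the *mean* paths $\mu_i$. Define a law on assignments by
$$
\pi(D)\ \propto\ \omega(D)=\exp\Big\{-\frac n2\,\Delta(D)^\top\Omega^{-1}\Delta(D)\Big\}.
$$
This is a rerandomization design: draw $K$ units completely at random, accept with probability $\omega(D)$, and otherwise draw again. Under Assumption 3 the overall acceptance probability is at least $e^{-\sqrt A}$. Thus no assignment is more than a constant factor likelier under $\pi$ than under complete randomization.

**Theorem 1.** *Under Assumptions 1–3, for every fixed $L$, the total variation distance between the law of $(D^{(1)},\dots,D^{(L)})$ and the law of $L$ independent draws from $\pi$ tends to zero.*

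The intuition is that an assignment can win only if its observed imbalance falls in an exponentially small neighborhood of zero. The chance of this is proportional to the density of that imbalance at zero, which is approximately proportional to $\omega(D)$. The penalty affects the shape of the neighborhood but not this proportion, so $\lambda$ does not appear in $\pi$.

The theorem is consistent with worst-case results on optimized designs. An adversary who sees the realized panel can compute $D^{(1)}$ and choose outcomes that favor it. Our assumptions let the adversary choose the means, and also how each unit's future depends on its own noise. They do not let a unit's future depend on the noise of other units.

## 4 Inference

The error $\hat\tau-\tau=v^{(1)}\cdot Z$ involves $\zeta$, which may depend on the same noise that selected the design. Theorem 1 alone therefore does not determine its law. The next result does.

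Let $\hat\sigma^2$ be the mean squared residual from a least-squares regression of $Y_{i,T+1}$ on $(1,X_i)$ among the control units.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) For every fixed $L$, the variables $\sqrt n\,v^{(j)}\cdot Z/\sigma_*$, $j\le L$, converge jointly to independent standard normals. In particular, for arbitrary treatment effects,*
$$
\sqrt n\,(\hat\tau-\tau)/\sigma_*\ \Rightarrow\ \mathcal N(0,1).
$$

*(b) The ratio $\hat\sigma/\sigma_*$ tends to one in probability. Hence, with $\Phi$ the standard normal distribution function, the interval*
$$
\hat\tau\pm \Phi^{-1}(1-\alpha/2)\,\hat\sigma\sqrt{\frac1K+\frac1{N-K}}\tag{1}
$$
*covers $\tau$ with probability tending to $1-\alpha$.*

*(c) Suppose the effects are nonrandom and Assumption 3 still holds when $\nu_i$ is replaced by $\nu_i+(1-p)\tau_i$. Let $\sigma_\tau$ be the resulting value of $\sigma_*$. Then $\sqrt n(\hat\tau-\bar\tau)/\sigma_\tau\Rightarrow\mathcal N(0,1)$, where $\bar\tau$ is the average effect over all $N$ units.*

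The design removes the part of the outcome that is linearly predictable from the past. The remainder behaves as it would under random assignment, whether or not the linear predictor is the true regression function. Part (c) shows that the selected units also represent the whole population, although the objective does not ask for this.

## 5 Limits

The condition $T=o(\sqrt K)$ cannot be relaxed to $T=O(\sqrt K)$, even for i.i.d. units.

**Theorem 3.** *Fix $c_0>0$, and let $N=K^2$ and $T=\lfloor c_0\sqrt K\rfloor$. Let*
$$
X_i=(1+h_i)^{1/2}g_i,\qquad Z_i=h_i+g_i',
$$
*where $h_i=\pm\frac12$ with equal probabilities, $g_i\sim\mathcal N(0,I_T)$ and $g_i'\sim\mathcal N(0,\frac34)$, all independent. Then Assumptions 2 and 3 hold with $\sigma_*=1$, and $\hat\sigma\to1$ in probability, but*
$$
\sqrt n\,(\hat\tau-\tau)\Rightarrow\mathcal N(-c_0/8,\ 1).
$$

Here the optimizer begins to prefer units with low volatility, which are easier to balance. The limiting coverage of (1) is below $1-\alpha$ for every $c_0$, and it tends to zero as $c_0$ grows.

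The choice of objective also matters. The *per-unit* design of Doudchenko et al. (2021) gives each treated unit $i$ its own probability vector $w^i$ on the controls. It minimizes
$$
\frac1K\sum_{D_i=1}\Big\{\frac1T\Big|X_i-\sum_jw^i_jX_j\Big|^2+\lambda|w^i|^2\Big\}
$$
and averages the $K$ resulting estimates.

**Proposition 1.** *Let $T=1$, fix $\lambda$, and let $K\to\infty$ with $K/N\to0$. Let the units be i.i.d., with $X_i$ uniform on $[-1,1]$ and $Z_i=X_i^2+g_i$ for an independent standard normal $g_i$. Then Assumptions 1–3 hold, but the error of the per-unit estimator of the average effect on the treated converges in probability to $-1/3$.*

The per-unit design selects units that are individually central, and noise does not scramble that preference.

## 6 Practice

**Placebo tests.** The runner-up designs supply a reference distribution across units. To test the hypothesis that every effect equals $\tau_0$, subtract $\tau_0$ from the treated outcomes and compute the estimate under each of the $L$ best designs. By Theorem 2(a), under the hypothesis the rank of the first absolute estimate is asymptotically uniform on $\{1,\dots,L\}$. Such tests are exact if the experimenter randomizes among the best designs (see Kallus, 2021). Under our assumptions they remain asymptotically exact when the best design is always used.

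**The penalty.** Theorems 1 and 2 also hold for a data-dependent $\hat\lambda$ if $T\log(\hat\lambda/\lambda)\to0$ in probability for some nonrandom $\lambda$. This is shown in Section A.4.

**Computation.** The results concern the exact optimum of an NP-hard problem. The leading objective values differ by extremely small amounts, so a solver stopped at an ordinary tolerance may return a different assignment. We make no claim about that assignment.

## 7 Conclusion

With smooth noise that is i.i.d. across units, a short panel and a growing number of treated units, the optimal two-way synthetic design has the large-sample behavior of a randomized experiment. It supports inference without a model linking past and future outcomes and without held-out periods. Our results are limits in distribution. They allow $K$ to grow arbitrarily slowly relative to $N$, but they do not cover fixed $K$, the one-way global design, or approximate solvers.

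## References

Abadie, A. and J. Zhao (2021). Synthetic controls for experimental design. arXiv:2108.02196.

Banerjee, A., S. Chassang, S. Montero, and E. Snowberg (2020). A theory of experimenters: Robustness, randomization, and balance. *American Economic Review* 110.

Bertsimas, D., M. Johnson, and N. Kallus (2015). The power of optimization over randomization in designing experiments involving small samples. *Operations Research* 63.

Borgs, C., J. Chayes, S. Mertens, and C. Nair (2009). Proof of the local REM conjecture for number partitioning. I. *Random Structures & Algorithms* 34.

Borgs, C., J. Chayes, and B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Doudchenko, N., K. Khosravi, J. Pouget-Abadie, S. Lahaie, M. Lubin, V. Mirrokni, J. Spiess, and G. Imbens (2021). Synthetic design: An optimization approach to experimental design with synthetic controls. arXiv:2112.00278.

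Eckles, D., N. Ignatiadis, S. Wager, and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Johansson, P., D. Rubin, and M. Schultzberg (2021). On optimal rerandomization designs. *Journal of the Royal Statistical Society B* 83.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B* 80.

Kallus, N. (2021). On the optimality of randomization in experimental design: How to randomize for minimax variance and design-based inference. *Journal of the Royal Statistical Society B* 83.

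Kasy, M. (2016). Why experimenters might not always want to randomize, and what they could do instead. *Political Analysis* 24.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Li, X., P. Ding, and D. Rubin (2018). Asymptotic theory of rerandomization in treatment–control experiments. *PNAS* 115.

Lu, Y., J. Li, L. Ying, and J. Blanchet (2022). Synthetic principal component design: Fast covariate balancing with synthetic controls. arXiv:2211.15241.

Morgan, K. and D. Rubin (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics* 40.

Portnoy, S. (1986). On the central limit theorem in $\mathbb R^p$ when $p\to\infty$. *Probability Theory and Related Fields* 73.

Turner, P., R. Meka, and P. Rigollet (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*.

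Wang, Y. and X. Li (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Annals of Statistics* 50.

Wang, Y. and X. Li (2025). Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. *Journal of Econometrics*.

## A Supplementary materials

### A.1 Preliminaries

The positive constants $c,C$ may change from line to line. They depend only on $A$ and on quantities held fixed as $N\to\infty$. Inequalities are asserted for large $N$, and $|\cdot|$ is the Euclidean or Frobenius norm.

**Assignments.** Put $u_D=(D-p\mathbf 1)/\sqrt n$. This is a unit vector orthogonal to $\mathbf 1$. Its entries have absolute values in $[1/N,n^{-1/2}]$, and these sum to $2\sqrt n$.

Let $\mathcal D$ be the set of assignments, keeping one from each complementary pair if $K=N/2$. Write $\mathbb P_0$ and $\mathbb E_0$ for independent uniform draws from $\mathcal D$. Since $\mathcal D$ contains at least half of all assignments, probability bounds for complete randomization carry over up to constants. Hoeffding's (1963) inequality for sampling without replacement gives
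$$
\mathbb P_0(|u_D\cdot u_{D'}|\ge t)\le Ce^{-Kt^2/2}.\tag{2}
$$

Set $\delta=K^{A+1}|\mathcal D|^{-1/T}$. Since $|\mathcal D|\ge p^{-K}/2$, Assumption 1 implies
$$
T\log K=o(K),\qquad T^2=o(N),\qquad C^TK^C\delta/p\to0\ \text{ for every }C.\tag{3}
$$
The sizes in Theorem 3 also satisfy (3), because there $p=1/K$. Lemmas 1, 2, 4 and 5 use only (3) and Assumptions 2 and 3, together with $K\to\infty$ and $K\le N/2$.

**Whitening.** Common translations change nothing, so assume $\bar\mu=0$ and $\bar\nu=0$. Let the matrices $M$ and $x$ have rows $M_i=\Omega^{-1/2}\mu_i$ and $x_i=M_i+\eta_i$. Let $\gamma=\mathbb E[\zeta_i\eta_i]$ and $r_i=\zeta_i-\gamma\cdot\eta_i$, and put $\sigma_r^2=\mathbb Er_i^2$. Then $|\gamma|\le C$, $\mathbb Er_i^4\le C$, and $r_i$ is uncorrelated with $\eta_i$. Define
$$
z_D=x^\top u_D,\qquad m_D=M^\top u_D,\qquad W_D=u_D\cdot\zeta+\gamma\cdot m_D=u_D\cdot r+\gamma\cdot z_D .
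$$

In this notation $\omega(D)=e^{-|m_D|^2/2}$. Since $\mathbb E_0|m_D|^2=|M|^2/(N-1)\le2\sqrt A$, Jensen's inequality gives $\bar\omega:=\mathbb E_0\omega\ge e^{-\sqrt A}$.

**The metric.** Let $S$ be the sample covariance of the $x_i$, with divisor $N$. We have $N^{-2}\sum_i\mathbb E|x_i|^4\le CT^2/N$ and $\mathbb E|\bar x|^2=T/N$. Hence $|S-I-M^\top M/N|\to0$ in probability.

Let $[S]$ be obtained by moving each eigenvalue of $S$ to the nearest point of $[\frac12,A+2]$. Then $[S]=S$ with probability tending to one. The map $S\mapsto[S]$ is a projection onto a convex set, so it is 1-Lipschitz. Put
$$
B=[S]+\lambda T\Omega^{-1}/N .
$$

Let $\operatorname{Vol}_B(y)$ be the volume of the ellipsoid $\{y':y'^\top B^{-1}y'\le y^\top B^{-1}y\}$. For each fixed $B$, this function maps Lebesgue measure on $\mathbb R^T$ to Lebesgue measure on $[0,\infty)$. We rank assignments by
$$
V_D=\kappa\operatorname{Vol}_B(z_D),\qquad \kappa=|\mathcal D|(2\pi)^{-T/2}\bar\omega .
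$$

Every possible $B$ lies between $cB_0$ and $CB_0$, where $B_0=I+\lambda T\Omega^{-1}/N$. For fixed $\Lambda$, all the sets $\{y:\kappa\operatorname{Vol}_B(y)\le\Lambda\}$ therefore lie in one nonrandom $B_0$-ellipsoid $\mathcal E$, with
$$
\operatorname{vol}(\mathcal E)\le C^T/\kappa,\qquad \mathcal E\subset\{|y|\le\delta\}.\tag{4}
$$
The inclusion holds because $B_0$ has condition number at most $K^A$, so that $\operatorname{Vol}_{B_0}(y)\ge(|y|/\sqrt{TK^A})^T$.

### A.2 Tuples of assignments

Fix $k$. For a tuple $(D_1,\dots,D_k)$ of assignments, let $U$ be the $N\times k$ matrix with columns $u_j=u_{D_j}$. Put $R=U^\top U$ and $q=\max_{j\ne l}|R_{jl}|$, with $q=0$ if $k=1$. Call the tuple *regular* if $q\le1/(2k)$. The eigenvalues of $R$ then lie in $(\frac12,\frac32)$.

**Lemma 1.** *The expected number of irregular $k$-tuples of distinct assignments with all $|z_{D_j}|\le\delta$ tends to zero.*

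*Proof.* We first bound the probability for $k'\le k$ linearly independent vectors $u_j$. Each $k'\times k'$ minor of the matrix with columns $D_j-p\mathbf 1$ equals $\alpha-p\beta$. Here $\alpha$ is the corresponding minor of the 0–1 matrix, and $\beta$ is an integer with $|\beta|\le k\cdot k!$.

The vectors $D_j$ are also independent, because $\sum_j c_jD_j=0$ forces $\sum_j c_j=0$. If $p<1/(2k\cdot k!)$, any minor with $\alpha\ne0$ is at least $\frac12$ in absolute value. Otherwise $N\le CK$, and every nonzero minor is at least $1/N$ in absolute value.

In both cases the matrix with columns $u_j$ has a minor of absolute value at least $K^{-C}$. Conditioning on all units outside that minor and using Assumption 2(3), we get
$$
\mathbb P(\text{all }|z_{D_j}|\le\delta)\le(2\delta)^{k'T}K^{CT}\le K^{CT}|\mathcal D|^{-k'}.\tag{5}
$$

Call a $k'$-tuple *generic* if it has three properties:

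- its overlaps $|u_j\cdot u_l|$, $j\ne l$, are at most $1/(2k)$;
- some unit is untreated in all of its assignments;
- for each $j$, some unit is treated only in $D_j$.

A uniform tuple is generic except with probability $Ce^{-cK}$. The first property follows from (2). Repeated use of Hoeffding's inequality shows that up to $k$ uniform assignments leave at least $4^{-k}N$ units untreated, except with probability $Ce^{-cN}$. A further assignment misses all those units with probability at most $(1-4^{-k})^K$. This gives the other two properties.

The span of a generic tuple contains no further $u_D$ with $D\in\mathcal D$. To see this, suppose $u_D=\sum_jc_ju_j$. Subtracting the coordinate of the never-treated unit from that of the unit treated only in $D_j$ gives $c_j\in\{0,\pm1\}$. Also $1=|u_D|^2>\frac12\sum_jc_j^2$. Thus $u_D=\pm u_j$ for some $j$. The minus sign would mean a complementary pair, which $\mathcal D$ excludes.

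Now take an irregular tuple of distinct assignments and a maximal independent subtuple, of size $k'$. The subtuple is not generic: either it is the whole tuple, or its span contains another assignment. It arises from at most $C$ tuples, since a $k'$-dimensional space contains at most $2^{k'}$ vectors $u_D$. Summing (5) gives at most $Ce^{-cK}K^{CT}$, which tends to zero. ∎

Let $\varphi(a,t)=\mathbb Ee^{\mathrm i(a\cdot\eta_i+t\zeta_i)}$. For $\xi\in\mathbb R^{k\times T}$, let $a_i$ be the $i$th row of $U\xi$.

**Lemma 2.** *For a regular tuple and any real numbers $t_i$,*
$$
\prod_i|\varphi(a_i,t_i)|\le(1+c|\xi|^2/K)^{-cK},
$$
*even if one factor is omitted. The right side has integral at most $C^T$. Its integral over $|\xi|^2>\ell$ is at most $C^Te^{-c\ell}$ for $\ell\le K$.*

*Proof.* Shifting $\eta_i$ by $\pi a/|a|^2$ changes the sign of $\varphi(a,t)$. Assumption 2(2) therefore gives $|\varphi(a,t)|\le\pi A/(2|a|)$.

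For $0<|a|<\pi A$, iterate the standard inequality $1-|\varphi(2a,2t)|^2\le4(1-|\varphi(a,t)|^2)$ until the first argument has norm in $[\pi A,2\pi A)$. This gives $1-|\varphi(a,t)|^2\ge c|a|^2$. Together the two bounds yield $|\varphi(a,t)|^2\le(1+c|a|^2)^{-1}$ for all $a$ and $t$.

Each $|a_i|^2$ is at most $b=k|\xi|^2/n$. Their sum is at least $|\xi|^2/4$, even with one term omitted. By concavity,
$$
\sum_i\log(1+c|a_i|^2)\ge\frac{\sum_i|a_i|^2}{b}\log(1+cb)\ge\frac n{4k}\log(1+cb).
$$
This proves the first claim. In dimension $d=kT=o(K)$, the integral equals $(\pi K/c)^{d/2}\,\Gamma(cK-d/2)/\Gamma(cK)\le C^T$. For the tail bound, split the exponent in half and bound one factor by its value at $|\xi|^2=\ell$. ∎

### A.3 A local limit theorem

For a regular tuple, write $z=U^\top x$ and $m=U^\top M$. For $\theta\in\mathbb R^k$, let $g_\theta$ be the density of the complex measure
$$
\mathbb E\big[e^{\mathrm i\sum_j\theta_jW_{D_j}}\,\mathbf 1\{z\in\cdot\}\big].
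$$
The property we need is that, for all fixed $k$ and $\theta$,
$$
\mathbb E_0\Big[\mathbf 1\{\text{regular}\}\ \operatorname*{ess\,sup}_{\max_j|y_j|\le\delta}\Big|(2\pi)^{kT/2}g_\theta(y)-\prod_j\omega(D_j)\chi(\theta_j)\Big|\Big]\to0 .\tag{6}
$$

**Lemma 3.** *Under Assumptions 1–3, (6) holds with $\chi(t)=e^{-\sigma_r^2t^2/2}$.*

*Proof.* Let $\psi(a,t)=\varphi(a-t\gamma,t)$ be the characteristic function of $(\eta_i,r_i)$, and put $t_i=(U\theta)_i$. Lemma 2 applies to $\prod_i\psi(a_i,t_i)$ after a bounded translation of $\xi$. Fourier inversion gives
$$
g_\theta(y)=e^{\mathrm i\sum_j\theta_j\gamma\cdot y_j}\,(2\pi)^{-kT}\int e^{-\mathrm i\xi\cdot(y-m)}\prod_i\psi(a_i,t_i)\,d\xi .
$$
The first factor is $1+o(1)$.

Take $\ell=T^{1/2}K^{1/4}$, so that $\ell/T\to\infty$ and $\ell/\sqrt K\to0$. By Lemma 2, the integral over $|\xi|^2>\ell$ is $o(1)$. The same holds for the Gaussian integrand below.

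On $|\xi|^2\le\ell$ we have $\max_i(|a_i|^2+t_i^2)\le C\ell/K$ and $\sum_i(|a_i|^2+t_i^2)\le C\ell$. Also $|t_i|\le C/\sqrt K$. Put $P(a)=\mathbb E(a\cdot\eta_i)^3$. The fourth-moment bounds give
$$
\log\psi(a,t)=-\tfrac12(|a|^2+\sigma_r^2t^2)-\tfrac{\mathrm i}6P(a)+O\big(|t|(|a|^2+t^2)+|a|^4+t^4\big).
$$
The remainders sum to $O(\ell/\sqrt K+\ell^2/K)=o(1)$. Thus, uniformly on this region,
$$
\prod_i\psi(a_i,t_i)=\exp\Big\{-\tfrac12\operatorname{tr}(\xi^\top R\xi)-\tfrac12\sigma_r^2\theta^\top R\theta-\tfrac{\mathrm i}6\sum_iP(a_i)+o(1)\Big\}.
$$

The cubic term is imaginary, so it suffices to bound it on average. The polynomial $P$ is odd, and $|\nabla P(a)|\le3\sqrt A|a|^2$. For a standard normal vector $g$, the Gaussian Poincaré inequality gives $\mathbb EP(g)^2\le\mathbb E|\nabla P(g)|^2\le CT^2$.

Under the probability density proportional to $e^{-\operatorname{tr}(\xi^\top R\xi)/2}$, we have $a_i\sim\mathcal N(0,s_i^2I)$, with $\sum_is_i^2=k$ and $s_i\le C/\sqrt K$. Hence
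$$
\mathbb E\Big|\sum_iP(a_i)\Big|\le CT\sum_is_i^3\le CT/\sqrt K\to0 .
$$
Evaluating the Gaussian integral and using $\det R\le1$, we obtain, uniformly over regular tuples,
$$
(2\pi)^{kT/2}g_\theta(y)=(\det R)^{-T/2}\Big[\exp\big\{-\tfrac12\operatorname{tr}\big((y-m)^\top R^{-1}(y-m)\big)-\tfrac12\sigma_r^2\theta^\top R\theta\big\}+o(1)\Big].
$$

Since $\operatorname{tr}(R-I)=0$, regular tuples satisfy $1\le(\det R)^{-T/2}\le e^{CTq^2}$. By (2), the upper bound tends to one in $L^1(\mathbb P_0)$. Under $\mathbb P_0$, we also have $R\to I$ in probability, and $|m|$ is bounded in probability. The bracket is bounded, so (6) follows. ∎

### A.4 Proof of Theorem 1

The next lemma allows general $\omega$ and $\chi$, as the proof of Theorem 3 requires. Let $\pi_\omega\propto\omega$ on $\mathcal D$, and let $D^{[1]},D^{[2]},\dots$ list $\mathcal D$ in increasing order of $V_D$.

**Lemma 4.** *Suppose (6) holds, with $0\le\omega\le C$, $\bar\omega\ge c$, $|\chi|\le1$ and $\chi(0)=1$. For fixed $L$, the $L$ smallest values of $V_D$ converge in law to the first $L$ points of a unit-rate Poisson process. Moreover, for fixed $\theta$, uniformly over nonrandom complex functions $G$ with $|G|\le1$,*
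$$
\mathbb E\Big[G(D^{[1]},\dots,D^{[L]})\,e^{\mathrm i\sum_j\theta_jW_{D^{[j]}}}\Big]=\mathbb E_{\pi_\omega^{\otimes L}}[G]\prod_j\chi(\theta_j)+o(1).\tag{7}
$$

*Proof.* Let $F$ be bounded, almost everywhere continuous, and zero outside $[0,\Lambda]^k$. We first show that, uniformly in $G$,
$$
\mathbb E\sum_{D_1,\dots,D_k\text{ distinct}}F(V_{D_1},\dots,V_{D_k})\,G\,e^{\mathrm i\sum_j\theta_jW_{D_j}}
=\Big(\int F\Big)\,\mathbb E_{\pi_\omega^{\otimes k}}[G]\prod_j\chi(\theta_j)+o(1).\tag{8}
$$
By (4) and Lemma 1, only regular tuples matter.

*Step 1: separating the imbalance from the metric.* For a regular tuple, write $x=x^\perp+UR^{-1}z$, where $U^\top x^\perp=0$. The sample covariances of $x$ and $x^\perp$ differ by $z^\top R^{-1}z/N$.

Define $V'_j$ like $V_{D_j}$, but with $B$ computed from $x^\perp$. If either $(V_{D_j})_j$ or $(V'_j)_j$ lies in $[0,\Lambda]^k$, then all $|z_{D_j}|\le\delta$. The two versions of $B$ then agree within a factor $1+C\delta^2$. Hence $V_{D_j}$ and $V_j'$ agree within a factor $(1+C\delta^2)^T=1+o(1)$.

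*Step 2: the joint density is nearly constant in the imbalance.* Let $f_*(y,x')$ be the joint density of $z$ and $x'=(x^\perp,\zeta)$. Moving $z$ from $y^0$ to $y$ with $x'$ fixed shifts the rows of $x$ by the rows of $UR^{-1}(y-y^0)$. The lengths of these shifts sum to at most $C\sqrt K|y-y^0|$.

Change one factor of the product density at a time. By Assumption 2(2), the absolute difference in that factor has mass at most $A$ times the length of its shift. By Lemma 2, the contribution of the other $N-1$ units to $z$ has density at most $C^T$. Therefore, for almost every pair $(y,y^0)$,
$$
\int|f_*(y,x')-f_*(y^0,x')|\,dx'\le C^T\sqrt K\,|y-y^0| .\tag{9}
$$

*Step 3: proof of (8).* Choose $y^0\in\mathcal E^k$ outside the exceptional null sets. The variables $W_{D_j}$ and the metric defining $V'$ are functions of $x'$. For each $x'$, the integral of $F(V')$ over $y$ is exactly $\kappa^{-k}\int F$. Replacing $f_*(y,x')$ by $f_*(y^0,x')$ and using (4) and (9) gives
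$$
\mathbb E\big[F(V')e^{\mathrm i\sum_j\theta_jW_{D_j}}\big]=\kappa^{-k}\Big\{g_\theta(y^0)\int F+O(C^T\sqrt K\,\delta)\Big\}.
$$
Multiply by $G$ and sum over regular tuples. Since $|\mathcal D|^k\kappa^{-k}=(2\pi)^{kT/2}\bar\omega^{-k}$, conditions (3) and (6) give the right side of (8). This calculation holds for every bounded measurable $F$ of bounded support.

To replace $V'$ by $V$, let $F_\epsilon(s)$ be the oscillation of $F$ on the open $\epsilon$-ball around $s$. Step 1 gives $|F(V)-F(V')|\le F_\epsilon(V')$ for large $N$. The calculation above, with $G=1$ and $\theta=0$, bounds the total error by $\int F_\epsilon+o(1)$. Since $\int F_\epsilon\to0$ as $\epsilon\to0$, (8) follows.

*Step 4: inclusion–exclusion.* Consider tuples with $V_{D_1}<\dots<V_{D_L}\le\Lambda$, and let $\mathcal K$ count the other assignments with $V_D\le V_{D_L}$. If $\mathcal K=0$, the tuple is $(D^{[1]},\dots,D^{[L]})$. The Bonferroni inequalities give
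$$
\Big|\mathbf 1\{\mathcal K=0\}-\sum_{j<j_0}(-1)^j\binom{\mathcal K}j\Big|\le\binom{\mathcal K}{j_0}.
$$
Apply (8) to the $j$th term, with $k=L+j$ and the last $j$ entries of $\theta$ equal to zero. The expected total remainder is at most $\Lambda^{L+j_0}/j_0!+o(1)$.

Let $N\to\infty$ and then $j_0\to\infty$. The contribution to (7) of tuples with $\mathcal K=0$ is, up to $o(1)$, its main term multiplied by
$$
\int_{0<s_1<\dots<s_L\le\Lambda}e^{-s_L}\,ds .
$$
Taking $G=1$ and $\theta=0$ shows that this integral is also the limiting probability that such a tuple exists. It tends to one as $\Lambda\to\infty$, which proves (7). Inserting a bounded continuous function of $(V_{D_1},\dots,V_{D_L})$ gives the Poisson limit. ∎

It remains to connect $V_D$ to the design objective.

**Lemma 5.** *Under the hypotheses of Lemma 4, with probability tending to one, $D^{(j)}=D^{[j]}$ and $|z_{D^{(j)}}|\le\delta$ for all $j\le L$. When $K=N/2$, the equality holds up to complementation. On the same event,*
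$$
\big|\sqrt n\,v^{(j)}-u_{D^{(j)}}\big|\le C\delta/\sqrt N .\tag{10}
$$

*Proof.* Let $\tilde X$ be the column-centered matrix of pre-treatment outcomes, and put
$$
H=\tilde X(\tilde X^\top\tilde X+\lambda TI)^{-1}\tilde X^\top,\qquad Q_D=u_D^\top Hu_D .
$$
Without the sign constraints, the conditions on $v$ are $\mathbf 1\cdot v=0$ and $\sqrt n\,u_D\cdot v=1$. The minimum is then $\lambda/\{n(1-Q_D)\}$, attained at
$$
v=\frac{u_D-Hu_D}{\sqrt n\,(1-Q_D)} .
$$
This minimum is a lower bound on $J(D)$ for every $D$.

When $[S]=S$, we have $Q_D=z_D^\top B^{-1}z_D/N$, so $Q_D$ and $V_D$ induce the same ranking. By Lemma 4 and (4), with probability tending to one the first $L$ assignments in this ranking have no ties and satisfy $|z_D|\le\delta$. For these assignments,
$$
|Hu_D|^2\le Q_D\le2\delta^2/N<p^2/n .
$$
Every entry of $u_D$ is at least $p/\sqrt n$ in absolute value, so the sign constraints hold and the lower bound is attained. These assignments therefore also come first in the ranking by $J$. The formula for $v$ gives (10). ∎

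Theorem 1 follows from Lemmas 3–5 with $\theta=0$. When $K=N/2$, average (7) over the coin tosses. Complementation preserves $\omega$ and changes the sign of $W_D$, and $\chi$ is even. Thus in all cases (7) holds for $D^{(1)},\dots,D^{(L)}$ with $\pi$ in place of $\pi_\omega$. ∎

Finally, suppose $T\log(\hat\lambda/\lambda)\to0$ in probability. Replacing $\lambda$ by $\hat\lambda$ multiplies every $Q_D^{T/2}$ by $1+o_p(1)$, uniformly in $D$. The values $V_D$ are proportional to $Q_D^{T/2}$, and the first $L+1$ Poisson points are positive and distinct. The first $L$ assignments are therefore unchanged with probability tending to one. The bound $Q_D\le2\delta^2/N$ holds for every penalty, so Lemma 5 remains valid. This proves the claim in Section 6.

### A.5 Proof of Theorem 2

**Normal limit.** Put $e=\nu-M\gamma$. Since $|Z|=O_p(\sqrt N)$, (10) gives
$$
\sqrt n\,v^{(j)}\cdot Z=u_{D^{(j)}}\cdot Z+o_p(1)=u_{D^{(j)}}\cdot e+W_{D^{(j)}}+o_p(1).\tag{11}
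$$

We use Hájek's (1960) central limit theorem in the following form. Under complete randomization with $n\to\infty$,
$$
\mathbb E\exp(\mathrm i\,u_D\cdot b)=\exp\{-|b|^2/(2N)\}+o(1),
$$
uniformly over centered vectors $b$ with $N^{-1}\sum_ib_i^4$ bounded. The moment bound gives his Lindeberg condition along subsequences where $|b|^2/N$ stays away from zero. Where $|b|^2/N\to0$, the statement is immediate.

Write $\omega(D)=\mathbb E_g\exp(\mathrm i\,u_D\cdot Mg)$ with $g\sim\mathcal N(0,I_T)$. For fixed $t$, the centered vector $b=Mg+te$ satisfies $\mathbb E_gN^{-1}\sum_ib_i^4\le C$. Hence, under complete randomization,
$$
\begin{aligned}
\mathbb E\big[\omega(D)\exp(\mathrm it\,u_D\cdot e)\big]&=\mathbb E_g\exp\{-|Mg+te|^2/(2N)\}+o(1)\\
&=\det(I+M^\top M/N)^{-1/2}\exp(-t^2\sigma_e^2/2)+o(1),
\end{aligned}
$$
where $\sigma_e^2=\min_\beta\{|e+M\beta|^2/N+|\beta|^2\}$. Dividing by the value at $t=0$, which is bounded away from zero, gives
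$$
\mathbb E_\pi\exp(\mathrm it\,u_D\cdot e)=\exp(-t^2\sigma_e^2/2)+o(1).
$$

Now apply (7) with $G=\exp(\mathrm i\sum_j\theta_ju_{D_j}\cdot e)$. The joint characteristic function of the variables in (11) is $\exp\{-(\sigma_e^2+\sigma_r^2)|\theta|^2/2\}+o(1)$. Finally,
$$
\sigma_*^2=\min_\beta\big\{|\nu-M\beta|^2/N+|\gamma-\beta|^2\big\}+\sigma_r^2=\sigma_e^2+\sigma_r^2 ,
$$
and $\sigma_*$ is bounded above and away from zero. This proves (a).

**Average effect over all units.** Subtracting a constant from the effects, assume $\bar\tau=0$. By (10),
$$
\sqrt n\,\hat\tau=\sum_iu_{D^{(1)},i}\{Z_i+(1-p)\tau_i\}+o_p(1).
$$
The design does not depend on $\nu$. The preceding argument with $\nu_i+(1-p)\tau_i$ in place of $\nu_i$ therefore proves (c).

**Variance estimation.** Let $\rho_i=Z_i-\beta_*\cdot x_i$ be the residual that attains $\sigma_*^2$, and put $y_i=(1,x_i,\rho_i)$. The matrix $\Gamma=N^{-1}\sum_i\mathbb Ey_iy_i^\top$ is block diagonal, with blocks $1$, $I+M^\top M/N$ and $\sigma_*^2$. Its eigenvalues lie in $[c,C]$. Since $|\beta_*|\le C$, we also have $N^{-1}\sum_i\mathbb E(a\cdot y_i)^4\le C$ for unit vectors $a$.

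Fix $\epsilon>0$ and a truncation level $b$, and put $h(t)=\min(t^2,b)$. Take a $1/N$-net of the unit sphere with at most $N^{CT}$ points. For $a$ in the net, let $E_{D,a}$ be the event
$$
\Big|\frac1{N-K}\sum_{i\ne1:\,D_i=0}h(a\cdot y_i)-\frac1N\sum_i\mathbb Eh(a\cdot y_i)\Big|>\epsilon .
$$
For a uniform $D$ independent of the data, Hoeffding's inequalities for independent variables and for sampling without replacement bound its probability by $Ce^{-cN}$.

The event $E_{D,a}$ does not involve unit 1. Given all the other units, $|z_D|\le\delta$ has probability at most $(2\delta N)^TK^{AT}\le N^{CT}/|\mathcal D|$. Summing over all assignments and net points,
$$
\mathbb P\big(|z_D|\le\delta\text{ and }E_{D,a}\text{ for some }D,a\big)\le N^{CT}e^{-cN}\to0 .
$$

By Lemma 5, with probability tending to one none of the events $E_{D^{(1)},a}$ occurs. The function $h$ is Lipschitz and $N^{-1}\sum_i|y_i|=O_p(\sqrt T)$, so the estimate extends from the net to the sphere with error $o_p(1)$.

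Since $0\le t^2-h(t)\le t^4/b$, the control average of $(a\cdot y_i)^2$ is at least $a^\top\Gamma a-\epsilon-C/b-o_p(1)$, uniformly over unit vectors $a$. The control average of $\rho_i^2$ is at most $\sigma_*^2+\epsilon+2(bN)^{-1}\sum_i\rho_i^4+o_p(1)$.

Now $\hat\sigma^2$ is the minimum of the control average of $(a\cdot y_i)^2$ over vectors $a$ with last coordinate one. The minimum of $a^\top\Gamma a$ over the same set is $\sigma_*^2$. Using $\Gamma\succeq cI$ and letting $\epsilon\to0$ and $b\to\infty$, we conclude that $\hat\sigma/\sigma_*\to1$ in probability. This proves (b). ∎

### A.6 Proof of Theorem 3

Here $\Omega=I$, $M=0$, $\nu=0$, $\gamma=0$ and $\sigma_*=1$. The noise is a mixture of two normal laws with variances bounded above and below, so Assumptions 2 and 3 hold. We verify (6) with
$$
\omega\equiv e^{c_0^2/32},\qquad \chi(t)=e^{-\mathrm ic_0t/8-t^2/2}.
$$

Fix a regular tuple. Given $h=(h_i)$, the columns of $z$ are independent centered normals with covariance $\tilde R=R+\Xi$, where $\Xi=U^\top\operatorname{diag}(h)U$. The eigenvalues of $\tilde R$ lie in $[\frac14,\frac94]$, and
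$$
(2\pi)^{kT/2}g_\theta(y)=e^{-3\theta^\top R\theta/8}\,\mathbb E\Big[(\det\tilde R)^{-T/2}e^{-\operatorname{tr}(y^\top\tilde R^{-1}y)/2}\,e^{\mathrm i\theta\cdot U^\top h}\Big].
$$
The factor involving $y$ is $1+O(\delta^2)$. Expanding the logarithm of the determinant gives
$$
(\det\tilde R)^{-T/2}=\exp\big\{-\tfrac T2\operatorname{tr}\Xi+O(Tq^2+T|\Xi|^2)\big\}.
$$

Each entry of $\Xi$ is sub-Gaussian with variance proxy $C/K$. By (2) and $T=O(\sqrt K)$, the last display, restricted to regular tuples, is bounded in $L^2$ over $h$ and the uniform tuple. Its $O(\cdot)$ term tends to zero in probability.

Since $p\to0$, we have $\sum_i(\sqrt K\,U_{ij}^2-U_{ij})^2\to0$. Hence
$$
\tfrac T2\operatorname{tr}\Xi=\tfrac{c_0}2\sum_ju_j\cdot h+o_p(1).
$$
Along any tuples with $R\to I$, Lindeberg's theorem gives $U^\top h\Rightarrow\mathcal N(0,I/4)$. By uniform integrability, the scaled density converges in the sense of (6) to
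$$
\prod_j\exp\Big\{-\tfrac38\theta_j^2+\tfrac18\big(-\tfrac{c_0}2+\mathrm i\theta_j\big)^2\Big\}=\prod_j\omega\,\chi(\theta_j).
$$

Lemmas 4 and 5 now give $\sqrt n(\hat\tau-\tau)=W_{D^{(1)}}+o_p(1)\Rightarrow\mathcal N(-c_0/8,1)$. The variance argument in Section A.5 needs only Assumptions 2 and 3, (3) and Lemma 5, so $\hat\sigma\to1$ in probability. ∎

### A.7 Proof of Proposition 1

The joint density $\frac12\mathbf 1\{|x|\le1\}\,\Phi'(z-x^2)$ of $(X_i,Z_i)$ is bounded, has bounded variation in $x$, and has all moments. Thus Assumptions 1–3 hold.

Let $\bar w$ be the uniform weights on the controls. Up to the constant $\lambda/(N-K)$, the per-unit objective equals
$$
\frac1K\sum_{D_i=1}\big\{(X_i-w^i\cdot X)^2+\lambda|w^i-\bar w|^2\big\}.\tag{12}
$$
Since $K/N\to0$, the control averages of $X_j$, $X_j^2$ and $Z_j$ converge in probability to $0$, $\frac13$ and $\frac13$, uniformly over assignments.

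Consider treating the $K$ units nearest zero, with weights
$$
w_j^i=\bar w_j+\frac{(X_i-\bar w\cdot X)(X_j-\bar w\cdot X)}{\sum_{D_l=0}(X_l-\bar w\cdot X)^2}.
$$
These weights fit exactly and are nonnegative with probability tending to one. They give (12) the value $o_p(1/N)$, so the optimum also has value $o_p(1/N)$.

At the optimum, the Cauchy–Schwarz inequality then shows that $w^i\cdot X\to0$ and $w^i\cdot Z\to\frac13$ in mean square over the treated units, in probability. The first term of (12) forces the treated average of $X_i^2$ to zero. The treated average of $g_i$ also tends to zero, because the design depends only on $X$. Therefore
$$
\frac1K\sum_{D_i=1}(Z_i-w^i\cdot Z)\to-\frac13
$$
in probability. ∎
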